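\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{enumerate}
\usepackage[margin=25mm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newcommand{\argmin}{\mathop{\rm argmin}\limits}
\newcommand{\dom}{\mathop{\rm dom}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\lev}{\mathrm{lev}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\Suc}{\mathcal{S}}
\newcommand{\Fail}{\overline{\mathcal{S}}}
\newcommand{\ip}[2]{\langle #1,#2 \rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\title{A linesearch-free proximal gradient method for nonconvex optimization without global smoothness}
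\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yagishita and Ito proved an $\OO(k^{-1/2})$ rate for the auto-conditioned proximal gradient method on nonconvex composite problems that satisfy a global descent lemma.
This paper removes the global assumption by adding two explicit safeguards to the stepsize. No step is ever rejected.
The rate is preserved under a local descent lemma, provided that the curvature obeys a one-sided growth condition with unknown constants.
One choice of the safeguards covers all level-bounded problems with a locally Lipschitz gradient that are either semialgebraic, with a possibly nonconvex regularizer, or weakly convex, with unknown modulus and arbitrary growth.
For weakly convex problems we also give an explicit complexity bound whose leading term is linear, instead of quadratic, in the Lipschitz constant. It is of the optimal order $L\Delta/\varepsilon^2$ if the tolerance is passed to the method.
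Finally, we show that the original method diverges on a convex polynomial, and that no stepsize rule, even a randomized one, works without some growth condition.
\end{abstract}

\section{Introduction}
We study the minimization of $F=f+g$ on a Euclidean space, where $f$ is continuously differentiable, $g$ is lower semicontinuous, and neither needs to be convex.
With a backtracking linesearch, the proximal gradient method for this problem requires only local Lipschitz continuity of $\nabla f$ \cite{KM,JKM}.
Linesearch-free methods compute the stepsize from past iterates and accept every step.
For convex problems they too need only local smoothness \cite{MM,LTSP}.

Much less is known without convexity.
Lan, Li and Xu \cite{LLX} introduced an auto-conditioned stepsize for globally smooth functions on compact convex sets.
Yagishita and Ito \cite{YI} extended it to an arbitrary regularizer.
Their main theorem \cite[Theorem 2.1]{YI} assumes that
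\begin{equation}\label{eq:global}
f(y)\le f(x)+\ip{\nabla f(x)}{y-x}+\frac L2\|y-x\|^2\qquad\text{for all }x,y\in\dom g .
\end{equation}
It states that the accumulation points of their method, the AC-PGM, are stationary, and that an $\varepsilon$-stationary point is reached in
\begin{equation}\label{eq:YI}
\OO\left(\frac{L(\Delta+LD^2)}{\varepsilon^2}\right)
\end{equation}
iterations. Here $\Delta$ is the initial optimality gap and $D$ is the length of the longest unsuccessful step of the run.
The nonconvex guarantees in \cite{HT,YMYZ,WY,KKL} also rest on a global curvature bound, and Kanzow, Kr\"uger and Lehmann \cite[Section 4]{KKL} suggest that such a bound may be necessary.
For $g=0$ there are two partial exceptions.
Normalized steps with a prescribed decay handle $(L_0,L_1)$-smooth functions \cite{HYLH}.
Iwade, Takahashi and Takeda \cite{ITT} prove asymptotic stationarity for level-bounded functions with a locally Lipschitz Hessian and a \emph{known} global modulus of weak convexity. They leave rates and unknown moduli open.

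The difficulty is that an accepted step may overshoot into a region of higher curvature, where the next step overshoots further.
We stop this escalation by adding two terms to the maximum that defines the auto-conditioned stepsize.
Our first result, Theorem \ref{thm:main}, gives the conclusions of \cite[Theorem 2.1]{YI} with \eqref{eq:global} replaced by a local condition and a growth condition.
The growth condition restricts only one side of the curvature: the upper side if $g$ is arbitrary, and either side if $g$ is weakly convex.
It holds under \eqref{eq:global}, for all level-bounded semialgebraic problems, and for all weakly convex problems.
To our knowledge, no linesearch-free method was previously known to converge on all level-bounded problems of either of the last two classes.

Our second result, Theorem \ref{thm:explicit}, is quantitative.
If $g$ is convex, or weakly convex with a small modulus, then the leading term of the complexity is
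\[
\OO\left(\frac{L(\Delta+\ell\eta)}{\varepsilon^2}\right).
\]
Here $L$ and $\ell$ are local bounds on the upper and the lower curvature, and $\eta>0$ is chosen by the user.
In comparison with \eqref{eq:YI}, the run-dependent $D^2$ becomes a free parameter, and its coefficient drops from $L$ to $\ell$.
The proof rests on the observation that successful iterations never increase a Moreau envelope of $F$, while unsuccessful ones increase it by an amount that does not depend on $L$.

Section \ref{sec:method} presents the method and both results.
Section \ref{sec:necessity} shows that the AC-PGM itself can diverge, and that no stepsize rule can dispense with a growth condition.
Section \ref{sec:conclusion} lists the remaining limitations.

\subsection{Notation}
Throughout, $\EE$ is a Euclidean space, $[k]=\{1,\dots,k\}$, and $\ln_+u=\ln\max\{u,1\}$.
We write
\[
D_f(y,x)=f(y)-f(x)-\ip{\nabla f(x)}{y-x}.
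\]
The Fr\'echet and limiting subdifferentials are denoted by $\widehat\partial$ and $\partial$; see \cite{RW}.
A function $\phi$ is $\rho$-weakly convex if $\phi+\frac\rho2\|\cdot\|^2$ is convex. It is level-bounded if all its sublevel sets are bounded.

\section{Safeguarded auto-conditioned proximal gradient method}\label{sec:method}
Our setting is that of \cite{YI}:
\begin{equation}\label{eq:problem}
\underset{x\in\EE}{\mbox{minimize}}\quad F(x)=f(x)+g(x).
\end{equation}
The functions $f,g:\EE\to(-\infty,\infty]$ are lower semicontinuous, $g$ is proper, $f$ is of class $C^1$ on an open set containing $\dom g$, and $F^*=\inf F$ is finite.
Then $\widehat\partial F=\nabla f+\widehat\partial g$ on $\dom g$ \cite[Exercise 8.8]{RW}.
For $t\ge0$, put $\lev_t=\{x\mid F(x)\le F^*+t\}$.

\begin{assumption}\label{as:prox}
The set $\prox_{g/\gamma}(x)=\argmin_y\{g(y)+\frac\gamma2\|y-x\|^2\}$ is nonempty for all $\gamma>0$ and $x\in\EE$.
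\end{assumption}

Smoothness is required only for short steps near a sublevel set.

\begin{assumption}\label{as:local}
For each $t\ge0$, consider the pairs $x,y\in\dom g$ with $\dist(x,\lev_t)\le1$ and $\|y-x\|\le1$.
\begin{enumerate}[(i)]
\item There is a nondecreasing $\omega_t:[0,1]\to[0,\infty)$ with $\lim_{u\downarrow0}\omega_t(u)=0$ such that all these pairs satisfy
\[
D_f(y,x)\le\tfrac12\,\omega_t(\|y-x\|)\,\|y-x\| .
\]
\item The quantity $\|\nabla f(y)-\nabla f(x)\|$ is bounded over these pairs.
\end{enumerate}
\end{assumption}

We say that (i) holds \emph{with exponent} $\nu\in(0,1]$ if one can take $\omega_t(u)=H_tu^\nu$. The dependence of $H_t$ on $t$ is unrestricted.
If $F$ is level-bounded and $f\in C^1(\EE)$, then Assumption \ref{as:local} holds by compactness. It holds with exponent $\nu$ if, in addition, $\nabla f$ is locally $\nu$-H\"older continuous.

The growth condition comes in an upper and a lower version.

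\begin{assumption}\label{as:growth}
There is a nondecreasing $P:[0,\infty)\to[1,\infty)$ such that one of the following holds, where $p(x)=P(F(x)-F^*)$.
\begin{enumerate}
\item[\rm(U)] For all $x,y\in\dom g$,
\[
D_f(y,x)\le\begin{cases}p(x)\|y-x\|&\text{if }\|y-x\|\le1,\\ F(y)-F^*+p(x)\|y-x\|^2&\text{if }\|y-x\|>1.\end{cases}
\]
\item[\rm(L)] The function $g$ is $\rho$-weakly convex for some $\rho\ge0$, and for all $x,z\in\dom g$ with $\|z-x\|\le1$,
\[
D_f(z,x)\ge-\tfrac12\,p(z)\|z-x\|^2 .
\]
\end{enumerate}
\end{assumption}

Condition \eqref{eq:global} implies (U) with a constant $P$. Further examples are given in Subsection \ref{subsec:classes}.
Our method is Algorithm \ref{alg}, in which division by $\delta=\infty$ gives zero.

\begin{algorithm}[H]
\caption{Safeguarded auto-conditioned proximal gradient method}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} $x^0\in\dom g$, $\xi^0\in\EE$, $\alpha>1$, $L_0>0$, $\delta\in(0,\infty]$, and a nondecreasing $\Theta:\RR\to[0,\infty)$.
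\FOR{$k=1,2,\dots$}
\STATE Compute
\begin{align}
\gamma_k&=\max\left\{L_0,\dots,L_{k-1},\ \frac{\|\xi^{k-1}\|^2}{\delta},\ \Theta\big(F(x^{k-1})-F(x^0)\big)\right\},\label{eq:gamma}\\
x^k&\in\prox_{g/(\alpha\gamma_k)}\left(x^{k-1}-\frac1{\alpha\gamma_k}\nabla f(x^{k-1})\right),\label{eq:step}\\
L_k&=\frac{2D_f(x^k,x^{k-1})}{\|x^k-x^{k-1}\|^2},\qquad
\xi^k=\nabla f(x^k)-\nabla f(x^{k-1})+\alpha\gamma_k(x^{k-1}-x^k).\nonumber
\end{align}
\ENDFOR
\end{algorithmic}
\end{algorithm}

An iteration costs one proximal step and one evaluation each of $f$, $\nabla f$ and $g$.
The choice $\delta=\infty$, $\Theta=0$ gives the AC-PGM of \cite{YI}.
The first safeguard is a cap in the style of Polyak's stepsize \cite{Polyak} and of gradient clipping \cite{ZHSJ}.
The second uses the objective value as a proxy for the curvature, an idea that appears in the analysis of generalized smoothness \cite{LQTRJ}.
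We require it to outgrow $P$:
\begin{equation}\label{eq:Theta}
\lim_{t\to\infty}\frac{\Theta(t-t_0)}{(t+P(t))^2}=\infty\qquad\text{for every }t_0>0 .
\end{equation}
For example, $\Theta(t)=\max\{e^t-1,0\}$ satisfies \eqref{eq:Theta} for every polynomial $P$. It is inactive on the initial sublevel set.

The optimality condition of \eqref{eq:step} gives $\xi^k\in\widehat\partial F(x^k)$ for $k\ge1$.
In particular, $x^k=x^{k-1}$ implies $0\in\widehat\partial F(x^k)$, and the method then stops. We consider runs in which this never happens.
Put
\[
\Delta=F(x^0)-F^*,\qquad d_k=\|x^k-x^{k-1}\|,\qquad r_k=\alpha\gamma_kd_k,\qquad \bar L_k=\max\{L_0,\dots,L_k\}.
\]
The residual $r_k$ is the norm of the gradient mapping, which is the optimality measure of \cite{YI}.
We also fix the constants
\[
\beta=\frac{\alpha+1}2,\qquad c=\frac{\alpha-1}4,\qquad b=\frac\beta{\beta-1}.
\]
As in \cite{YI}, the successful iterations form the set $\Suc=\{k\ge1\mid L_k\le\beta\gamma_k\}$, and $\Fail$ is its complement.
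The error committed at iteration $k$ is
\[
a_k=\tfrac12\max\{L_k-\beta\gamma_k,0\}\,d_k^2 .
\]
Thus $a_k=0$ on $\Suc$ and $a_k\le D_f(x^k,x^{k-1})$ on $\Fail$.
The first lemma restates two observations of \cite{YI} for our nonmonotone $\gamma_k$.

\begin{lemma}\label{lem:basic}
Under Assumption \ref{as:prox}, the following hold.
\begin{enumerate}[(i)]
\item $F(x^k)+c\gamma_kd_k^2\le F(x^{k-1})+a_k$ for all $k\ge1$.
\item If $k\in\Fail$ and $k'>k$, then $\gamma_{k'}>\beta\gamma_k$. Consequently, if $\gamma_k\ge\Gamma>0$ for all $k>s$, then
\[
\sum_{k\in\Fail,\ k>s}\frac1{\gamma_k}\le\frac b\Gamma .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Comparing $x^k$ with $x^{k-1}$ in the subproblem \eqref{eq:step} gives
\begin{equation}\label{eq:compare}
\frac{\alpha\gamma_k}2d_k^2\le F(x^{k-1})-F(x^k)+D_f(x^k,x^{k-1}).
\end{equation}
Since $D_f(x^k,x^{k-1})\le\frac{\beta\gamma_k}2d_k^2+a_k$ and $(\alpha-\beta)/2=c$, this proves (i).
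For (ii), use $\gamma_{k'}\ge L_k>\beta\gamma_k$ and sum a geometric series.
\end{proof}

Without an upper curvature bound, a short step can increase $F$ by any amount.
Under (L) we therefore follow the Moreau envelope
\[
W_\ell(x)=\min_{z\in\EE}\{F(z)+\ell\|z-x\|^2\},\qquad\ell>0,
\]
which Davis and Drusvyatskiy \cite{DD} used as a potential for subgradient methods.
The minimum is attained, and $F^*\le W_\ell\le F$.

\begin{lemma}\label{lem:envelope}
Suppose that Assumption \ref{as:prox} holds, $\delta<\infty$, and $g$ is $\rho$-weakly convex with $\rho\le\ell$.
Let $k\ge1$ satisfy $\gamma_k\ge2\rho$ and $\xi^{k-1}\in\widehat\partial F(x^{k-1})$.
Let $z$ attain the minimum in $W_\ell(x^{k-1})$, and suppose that $D_f(z,x^{k-1})\ge-\frac\ell2\|z-x^{k-1}\|^2$.
Then
\begin{equation}\label{eq:env-any}
d_k^2\le\frac{4\delta}{\gamma_k}\qquad\text{and}\qquad W_\ell(x^k)\le W_\ell(x^{k-1})+\frac{4\ell\delta}{\gamma_k}.
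\end{equation}
If $k\in\Suc$, then moreover
\begin{equation}\label{eq:env-success}
0\le F(x^k)-W_\ell(x^k)\le\left(1+\frac{\alpha\gamma_k}{2\ell}\right)\big(W_\ell(x^{k-1})-W_\ell(x^k)\big).
\end{equation}
\end{lemma}

\begin{proof}
Write $x=x^{k-1}$, $W=W_\ell$ and $\sigma=\alpha\gamma_k-\rho\ge\gamma_k/2$. The function
\[
Q(y)=F(y)-D_f(y,x)+\frac{\alpha\gamma_k}2\|y-x\|^2
\]
is $\sigma$-strongly convex and is minimized at $x^k$. Using $\rho\le\ell$ in the last step, we get
\[
Q(x^k)+\frac\sigma2\|z-x^k\|^2\le Q(z)\le F(z)+\frac{\alpha\gamma_k+\ell}2\|z-x\|^2\le W(x)+\frac\sigma2\|z-x\|^2 .
\]
Since $W(x^k)-W(x)\le\ell(\|z-x^k\|^2-\|z-x\|^2)$, it follows that
\begin{equation}\label{eq:env-key}
W(x^k)\le W(x)+\frac{2\ell}\sigma\big(W(x)-Q(x^k)\big).
\end{equation}

We have $\xi^{k-1}\in\partial Q(x)$ and $Q(x)=F(x)\ge W(x)$.
Strong convexity therefore yields $d_k\le\|\xi^{k-1}\|/\sigma$ and $Q(x^k)\ge W(x)-\|\xi^{k-1}\|^2/(2\sigma)$.
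By \eqref{eq:gamma}, $\|\xi^{k-1}\|^2/\sigma^2\le4\delta/\gamma_k$. Together with \eqref{eq:env-key}, this proves \eqref{eq:env-any}.

If $k\in\Suc$, then $Q(x^k)=F(x^k)+\frac12(\alpha\gamma_k-L_k)d_k^2\ge F(x^k)$.
Hence \eqref{eq:env-key} gives
\[
F(x^k)-W(x)\le\frac\sigma{2\ell}\big(W(x)-W(x^k)\big).
\]
Adding $W(x)-W(x^k)$ to both sides and using $F\ge W$ and $\sigma\le\alpha\gamma_k$ proves \eqref{eq:env-success}.
\end{proof}

The next lemma rules out an escalation of overshoots.
The idea is to restart the analysis at a late iterate whose objective value is nearly the smallest of all later ones. From there on, the second safeguard is active at a fixed strength.

\begin{lemma}\label{lem:trap}
Suppose that Assumptions \ref{as:prox}, \ref{as:local}(i) and \ref{as:growth} and condition \eqref{eq:Theta} hold, with $\delta<\infty$ in case {\rm(L)}.
Then $A=\sum_{k\ge1}a_k$ is finite.
\end{lemma}

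\begin{proof}
We may assume that $\Fail$ is infinite, so that $\bar L_n\to\infty$.
Let $M=2b$ in case (U), and $M=\max\{2\rho,\,4b\delta(1+\rho)\}$ in case (L).
By \eqref{eq:Theta}, there is $t_M\ge1$ with $\Theta(t-2-\Delta)\ge M(t+P(t))^2$ for all $t\ge t_M$.
Choose $n\ge1$ with $\bar L_n\ge M(t_M+P(t_M))^2$, and then $s\ge n$ with
\[
F(x^s)\le\inf_{k\ge n}F(x^k)+1 .
\]
Fix $t=F(x^s)-F^*+1\ge1$.
For $k>s$ we have $F(x^{k-1})-F(x^0)\ge t-2-\Delta$. Whether $t\ge t_M$ or not, we conclude that
\begin{equation}\label{eq:floor}
\gamma_k\ge\max\{\bar L_n,\Theta(t-2-\Delta)\}\ge\Gamma:=M(t+P(t))^2\qquad\text{for all }k>s.
\end{equation}

\emph{Case (U).} Let $k>s$ and suppose that $x^{k-1}\in\lev_t$.
If $d_k>1$, then \eqref{eq:compare} and (U) give $\frac{\alpha\gamma_k}2d_k^2\le(t+P(t))d_k^2$, which contradicts \eqref{eq:floor}.
So $d_k\le1$, and hence $D_f(x^k,x^{k-1})\le P(t)d_k$.
If $k\in\Fail$, then also $\frac{\gamma_k}2d_k^2\le D_f(x^k,x^{k-1})$. Therefore $d_k\le2P(t)/\gamma_k$ and $a_k\le2P(t)^2/\gamma_k$.
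Thus, as long as $x^s,\dots,x^{k-1}\in\lev_t$, Lemma \ref{lem:basic} gives
\[
F(x^k)-F(x^s)\le\sum_{l=s+1}^ka_l\le\frac{2bP(t)^2}\Gamma\le1,
\]
so that $x^k\in\lev_t$. By induction, $\sum_{l>s}a_l\le1$.

\emph{Case (L).} Put $\ell=\rho+t+P(t)$, so that $\Gamma\ge\max\{2\rho,\,4b\delta\ell\}$.
Let $k>s$ and suppose that $W_\ell(x^{k-1})\le F^*+t$.
A minimizer $z$ in $W_\ell(x^{k-1})$ then lies in $\lev_t$ and satisfies $\|z-x^{k-1}\|^2\le t/\ell\le1$.
By (L), Lemma \ref{lem:envelope} applies at iteration $k$.
Thus, as long as $W_\ell\le F^*+t$ at $x^s,\dots,x^{k-1}$, we have
\[
W_\ell(x^k)\le F(x^s)+\sum_{l\in\Fail,\ l>s}\frac{4\ell\delta}{\gamma_l}\le F(x^s)+\frac{4b\delta\ell}\Gamma\le F^*+t .
\]
By induction, every $k>s$ satisfies $\dist(x^{k-1},\lev_t)\le1$ and $d_k^2\le4\delta/\Gamma\le1$.
Assumption \ref{as:local}(i) now gives $L_kd_k\le\omega_t(1)$.
For $k\in\Fail$ with $k>s$, this implies
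\[
a_k\le\frac{(L_kd_k)^2}{2L_k}\le\frac{\omega_t(1)^2}{2\gamma_k},
\]
which is summable by Lemma \ref{lem:basic}(ii).
\end{proof}

We can now prove the main result. Let $N(\varepsilon)=\sup\{k\ge0\mid r_l>\varepsilon\text{ for all }l\in[k]\}$.

\begin{theorem}\label{thm:main}
Let $\{x^k\}$ be generated by Algorithm \ref{alg}. Suppose that Assumptions \ref{as:prox}, \ref{as:local} and \ref{as:growth} and condition \eqref{eq:Theta} hold, and that $\delta<\infty$.
In case {\rm(U)} one may also take $\delta=\infty$, and then Assumption \ref{as:local}(ii) is not needed.
\begin{enumerate}[(i)]
\item The constant $A=\sum_ka_k$ is finite, and there is $\Gamma_0<\infty$ such that, for all $\varepsilon>0$,
\begin{equation}\label{eq:main}
N(\varepsilon)\le\frac{4\alpha^2(\Delta+A)\max\{\Gamma_0,\Lambda(\varepsilon)\}}{(\alpha-1)\varepsilon^2}.
\end{equation}
Here $\omega=\omega_{\Delta+A}$ and $\Lambda(\varepsilon)=\sup\{\omega(u)/u\mid0<u\le1,\ \omega(u)>\varepsilon/\alpha\}<\infty$, with $\sup\emptyset=0$.
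\item If Assumption \ref{as:local}(i) holds with exponent $\nu$, then $\min_{l\in[k]}r_l=\OO(k^{-\nu/(1+\nu)})$.
If $\nu=1$, then $\{\gamma_k\}$ is bounded, $\Fail$ is finite, and $\sum_kr_k^2<\infty$.
\item The sequence $\{F(x^k)\}$ has a finite limit. Let $x^*$ be an accumulation point of $\{x^k\}$.
If $\{\gamma_k\}$ is bounded, then $0\in\widehat\partial F(x^*)$ and $F(x^k)\to F(x^*)$.
Otherwise $0\in\partial F(x^*)$, provided that $g$ is weakly convex or continuous relative to its domain.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Lemmas \ref{lem:basic}(i) and \ref{lem:trap} give
\begin{equation}\label{eq:summable}
F(x^k)\le F(x^0)+A\quad\text{for all }k,\qquad\sum_{k\ge1}\gamma_kd_k^2\le\frac{\Delta+A}c<\infty.
\end{equation}
In particular, $d_k\to0$. Choose $k_0$ such that $d_k\le1$ and $4\alpha^2\gamma_kd_k^2\le\delta$ for all $k\ge k_0$.
If $\delta<\infty$, then Assumption \ref{as:local}(ii) provides $G$ with $\|\nabla f(x^k)-\nabla f(x^{k-1})\|\le G$ for $k\ge k_0$. For these $k$,
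\[
\frac{\|\xi^k\|^2}\delta\le\frac{2G^2+2\alpha^2\gamma_k^2d_k^2}\delta\le\frac{2G^2}\delta+\frac{\gamma_k}2\le\max\left\{\frac{4G^2}\delta,\gamma_k\right\}.
\]
Let $\Gamma_0=\max\{\gamma_1,\dots,\gamma_{k_0},\Theta(A),4G^2/\delta\}$, omitting the last entry if $\delta=\infty$. Then
\begin{equation}\label{eq:recursion}
\gamma_{k+1}\le\max\{\Gamma_0,\gamma_k,L_k\}\quad\text{and}\quad L_k\le\frac{\omega(d_k)}{d_k}\qquad\text{for }k\ge k_0 .
\end{equation}
The second inequality shows that
\begin{equation}\label{eq:record}
k\ge k_0\ \text{ and }\ L_k>\gamma_k\quad\Longrightarrow\quad r_k\le\alpha\,\omega(d_k).
\end{equation}
Hence $L_k\le\max\{\gamma_k,\Lambda(\varepsilon)\}$ whenever $k\ge k_0$ and $r_k>\varepsilon$.
By induction, $\gamma_k\le\max\{\Gamma_0,\Lambda(\varepsilon)\}$ for all $k\le N(\varepsilon)$.
Since $\gamma_kd_k^2=r_k^2/(\alpha^2\gamma_k)$, the bound \eqref{eq:main} follows from \eqref{eq:summable}.

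(ii) If $\omega(u)=Hu^\nu$, then $\Lambda(\varepsilon)\le H^{1/\nu}(\alpha/\varepsilon)^{(1-\nu)/\nu}$. So $N(\varepsilon)=\OO(\varepsilon^{-(1+\nu)/\nu})$ as $\varepsilon\downarrow0$, which is the stated rate.
For $\nu=1$, \eqref{eq:recursion} gives $\gamma_k\le\max\{\Gamma_0,H\}$ for all $k$.
The remaining claims follow from Lemma \ref{lem:basic}(ii) and \eqref{eq:summable}.

(iii) The sequence $F(x^k)-\sum_{l\le k}a_l$ is nonincreasing and bounded below, so $\{F(x^k)\}$ converges.
Lower semicontinuity then gives $x^*\in\dom g$.

Suppose first that $\gamma_k\le\bar\gamma$ for all $k$. By \eqref{eq:step}, every $y\in\EE$ satisfies
\[
g(x^k)+\ip{\nabla f(x^{k-1})}{x^k-y}\le g(y)+\frac{\alpha\bar\gamma}2\|y-x^{k-1}\|^2 .
\]
Pass to the limit along a subsequence with $x^k\to x^*$.
The choice $y=x^*$ and lower semicontinuity show that $g(x^k)\to g(x^*)$ along it, so the limit of $\{F(x^k)\}$ is $F(x^*)$.
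For general $y$, the limiting inequality implies $-\nabla f(x^*)\in\widehat\partial g(x^*)$.

Suppose now that $\{\gamma_k\}$ is unbounded.
By \eqref{eq:recursion}, $L_k>\gamma_k$ infinitely often, so $\liminf_kr_k=0$ by \eqref{eq:record}.
We claim that $x^{k-1}\to x^*$ and $r_k\to0$ along a common subsequence.
If not, there is $\zeta>0$ such that $r_k\ge\zeta$ for all large $k$ with $\|x^{k-1}-x^*\|\le\zeta$.
By \eqref{eq:summable}, there is an arbitrarily large $s$ with $\|x^s-x^*\|\le\zeta/2$ and $\sum_{k>s}r_kd_k\le\zeta^2/2$.
By induction, every $k>s$ then satisfies $r_k\ge\zeta$ and
\[
\|x^k-x^*\|\le\frac\zeta2+\frac1\zeta\sum_{l=s+1}^kr_ld_l\le\zeta .
\]
This contradicts $\liminf_kr_k=0$ and proves the claim.

Along that subsequence, $x^k\to x^*$ and $\xi^k\to0$.
Also $g(x^k)\to g(x^*)$. This is immediate if $g$ is continuous relative to its domain. If $g$ is weakly convex, it follows from lower semicontinuity and the subgradient inequality for the bounded vectors $\xi^k-\nabla f(x^k)\in\widehat\partial g(x^k)$.
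Hence $0\in\partial F(x^*)$.
\end{proof}

\begin{remark}
Under \eqref{eq:global}, condition {\rm(U)} holds, and Assumption \ref{as:local}(i) holds with $\omega_t(u)=Lu$.
Moreover, $\Fail$ is finite, so \eqref{eq:Theta} is not used in the proof.
For $\delta=\infty$ and $\Theta=0$ we have $\Gamma_0\le\max\{L_0,L\}$, and $2A$ is at most the constant $C$ of \cite{YI}. Thus \eqref{eq:main} recovers the bound of \cite[Theorem 2.1]{YI}.
In part (iii), the argument for Fr\'echet stationarity is standard (cf.\ \cite{TSP}), and continuity of $g$ is the condition used for backtracking methods in \cite{KM}.
\end{remark}

\subsection{Problem classes}\label{subsec:classes}
We now check Assumption \ref{as:growth} for several classes of problems.

\begin{proposition}\label{prop:classes}
Let $f\in C^1(\EE)$ and suppose that Assumption \ref{as:prox} holds.
\begin{enumerate}[(i)]
\item If $f$ and $g$ are weakly convex, then {\rm(L)} holds with a constant $P$.
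\item If $F$ is level-bounded, then {\rm(U)} holds with $P(t)=C_0(1+R(t)+G(t))^2$ for some constant $C_0$, where
\[
R(t)=\max_{x\in\lev_t}\|x\|,\qquad G(t)=\max_{\|x\|\le R(t)+1}\|\nabla f(x)\| .
\]
If, in addition, $f$ and $g$ are semialgebraic, then $P$ can be taken to be a polynomial.
\item If $f$ and $g$ are bounded below, $f\in C^2(\EE)$, and $\|\nabla^2f\|\le K_0+K_1\|\nabla f\|$, then {\rm(U)} holds with an affine $P$, and Assumption \ref{as:local} holds with exponent $1$.
\end{enumerate}
\end{proposition}

\begin{proof}
Part (i) is the gradient inequality for a weakly convex function.

(ii) Let $x,y\in\dom g$ and $d=\|y-x\|$, and evaluate $R$ and $G$ at $t=F(x)-F^*$.
If $d\le1$, then $D_f(y,x)\le2Gd$.
Assumption \ref{as:prox} gives $g\ge-b_0-\frac12\|\cdot\|^2$ for some $b_0$, and therefore
\[
D_f(y,x)-F(y)=-f(x)-\ip{\nabla f(x)}{y-x}-g(y)\le-f(0)+GR+Gd+b_0+R^2+d^2 .
\]
For $d>1$ and a suitable $C_0$, the right-hand side is at most $-F^*+C_0(1+R+G)^2d^2$.
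For semialgebraic data, $R$ and $G$ are finite nondecreasing semialgebraic functions of $t$, so they are bounded by polynomials.

(iii) By Gr\"onwall's inequality, $\|\nabla^2f\|\le H(x):=e^{K_1}(K_0+K_1\|\nabla f(x)\|)$ on the unit ball around $x$.
Fix $u\in(0,1]$ with $e^{K_1}K_1u\le1$.
A step of length $u$ along $-\nabla f(x)$ shows that $\inf f\le f(x)-u\|\nabla f(x)\|+H(x)u^2/2$. Hence
\[
\frac u2\|\nabla f(x)\|\le F(x)-\inf g-\inf f+\frac{e^{K_1}K_0u^2}2 .
\]
So $\|\nabla f(x)\|$ and $H(x)$ are bounded by affine functions of $F(x)$.
This gives the first case of (U). The second follows from $D_f(y,x)-F(y)\le\|\nabla f(x)\|\|y-x\|-\inf f-\inf g$.
The same Gr\"onwall estimate on balls of radius $2$ gives Assumption \ref{as:local}.
\end{proof}

\begin{corollary}\label{cor:classes}
Run Algorithm \ref{alg} with $\Theta(t)=\max\{e^t-1,0\}$ and any $x^0,\xi^0,\alpha,L_0$ and $\delta<\infty$.
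Suppose that Assumption \ref{as:prox} holds, $F$ is level-bounded, and $\nabla f$ is locally Lipschitz continuous on $\EE$.
Suppose also that $f$ and $g$ are both semialgebraic or both weakly convex.
Then $\{x^k\}$ is bounded,
\[
\min_{l\in[k]}\dist(0,\widehat\partial F(x^l))=\OO(k^{-1/2}),
\]
and every accumulation point $x^*$ satisfies $0\in\widehat\partial F(x^*)$.
In the semialgebraic case, the whole sequence converges.
\end{corollary}

\begin{proof}
Theorem \ref{thm:main} applies with $\nu=1$, and \eqref{eq:summable} shows that the iterates are bounded.
Hence $\|\xi^k\|=\OO(d_k)=\OO(r_k)$, which gives the rate.
Since $\Fail$ is finite, $F(x^k)+cL_0d_k^2\le F(x^{k-1})$ for all large $k$.
By \cite[Theorem 2.9]{ABS}, a sequence with this sufficient decrease, with subgradients of size $\OO(d_k)$, and with an accumulation point $x^*$ such that $F(x^k)\to F(x^*)$ converges whenever $F$ has the Kurdyka--\L ojasiewicz property at $x^*$.
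Lower semicontinuous semialgebraic functions have this property \cite{BDLS}.
\end{proof}

Corollary \ref{cor:classes} shows that linesearch-free methods do not need a global Lipschitz constant in the nonconvex case, contrary to the suggestion in \cite{KKL}.
Its weakly convex part allows $\nabla f$ to grow arbitrarily fast, and the method does not know the modulus.
For the Euclidean update, this answers both questions of \cite{ITT} mentioned in the introduction, and it also admits a regularizer.
We do not treat the nonlinear preconditioners of that paper.

\subsection{Explicit complexity under weak convexity}
The constants $A$ and $\Gamma_0$ in Theorem \ref{thm:main} depend on the run, as $D$ does in \eqref{eq:YI}.
For weakly convex problems, the first safeguard alone yields an a priori bound. Put
\[
\eta=\frac{4b\delta}{L_0}.
\]

\begin{assumption}\label{as:explicit}
The function $g$ is $(L_0/2)$-weakly convex, and $\xi^0\in\widehat\partial F(x^0)$.
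There are $\ell\ge L_0$ and $L\ge L_0$ such that all $x,y$ in
\[
X=\{x\in\dom g\mid W_\ell(x)\le F(x^0)+\ell\eta\}
\]
satisfy
\[
-\frac\ell2\|y-x\|^2\le D_f(y,x)\le\frac L2\|y-x\|^2,\qquad\|\nabla f(y)-\nabla f(x)\|\le L\|y-x\|.
\]
\end{assumption}

The method knows neither $\ell$ nor $L$.
Such constants exist if $\nabla f$ is globally Lipschitz continuous.
They also exist if $f$ is weakly convex, $\nabla f$ is locally Lipschitz continuous on $\EE$, and $F$ is level-bounded, because $X$ is then bounded.

\begin{theorem}\label{thm:explicit}
Let $\{x^k\}$ be generated by Algorithm \ref{alg} with $\Theta=0$ and $\delta<\infty$. Suppose that Assumptions \ref{as:prox} and \ref{as:explicit} hold.
Then all iterates lie in $X$. For every $\varepsilon>0$, the total number of indices $k$ with $r_k>\varepsilon$ is at most
\begin{equation}\label{eq:explicit}
\frac{8\alpha^2L(\Delta+\ell\eta)}{(\alpha-1)\varepsilon^2}+C_\alpha\frac L{L_0}\left(1+\frac\Delta\delta+\ln\frac L{L_0}\right)+\ln_+\frac{\|\xi^0\|^2}{L\delta},
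\end{equation}
where $C_\alpha$ depends only on $\alpha$.
\end{theorem}

\begin{proof}
Write $F_k=F(x^k)$ and $W_k=W_\ell(x^k)$. In this proof, constants hidden in $\OO(\cdot)$ depend only on $\alpha$.

\emph{Step 1: unsuccessful iterations.}
If $x^{k-1}\in X$ and $z$ attains the minimum in $W_{k-1}$, then $W_\ell(z)\le F(z)\le W_{k-1}$. So $z\in X$, and Lemma \ref{lem:envelope} applies at iteration $k$ with $\rho=L_0/2$.
Lemma \ref{lem:basic}(ii) gives $\sum_{k\in\Fail}4\delta/\gamma_k\le\eta$.
By induction, $W_k\le F_0+\ell\eta$ for all $k$, that is, $x^k\in X$. Furthermore,
\begin{equation}\label{eq:fail-sums}
\sum_{k\in\Fail}d_k^2\le\eta,\qquad\sum_{k\in\Fail}\max\{W_k-W_{k-1},0\}\le\ell\eta .
\end{equation}
Since $L_k\le L$ for all $k$, we also obtain $A\le L\eta/2$ and $|\Fail|\le\log_\beta(L/L_0)$.

\emph{Step 2: iterations with $\gamma_k>L$.}
Let $V_k=(F_k-F^*)/\bar L_k$. Dividing Lemma \ref{lem:basic}(i) by $\bar L_k\ge\bar L_{k-1}$ gives
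\[
V_k\le V_{k-1}+\frac{a_k-c\gamma_kd_k^2}{\bar L_k}.
\]
The last term is at most $d_k^2/2$ on $\Fail$. It is at most $-cd_k^2/\beta$ on $\Suc$, where $\bar L_k\le\beta\gamma_k$.
With \eqref{eq:fail-sums} and Lemma \ref{lem:basic}(i), we get
\begin{equation}\label{eq:two-sums}
\sum_kd_k^2\le\eta+\frac\beta c\left(\frac\Delta{L_0}+\frac\eta2\right),\qquad\sum_k\gamma_kd_k^2\le\frac{\Delta+L\eta/2}c .
\end{equation}
Put $\mathcal T=\{k\mid\gamma_k>L\}$, $u_k=\max\{\gamma_k,L\}$ and $s_k=(\alpha+1)^2u_kd_k^2/\delta$.
If $k+1\in\mathcal T$, then
\[
u_{k+1}=\frac{\|\xi^k\|^2}\delta\le\frac{(L+\alpha\gamma_k)^2d_k^2}\delta\le u_ks_k,
\]
so that $\ln(u_{k+1}/u_k)\le s_k-1$.
If $k+1\notin\mathcal T$, then $\ln(u_{k+1}/u_k)\le0\le s_k$.
Summing these inequalities and using $u_k\ge L$ and \eqref{eq:two-sums}, we find
\[
|\mathcal T|\le1+\ln\frac{u_1}L+\sum_ks_k\le\ln_+\frac{\|\xi^0\|^2}{L\delta}+\OO\left(\frac L{L_0}\Big(1+\frac\Delta\delta\Big)\right).
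\]

\emph{Step 3: the remaining iterations.}
Call $k$ regular if $k\in\Suc\setminus\mathcal T$, and put $m=\lceil1+\alpha L/(2\ell)\rceil=\OO(L/L_0)$.
Fix $K\ge1$ and split $[K]\cap\Suc$ into maximal blocks $\{i+1,\dots,j\}$ of consecutive indices. There are at most $1+|\Fail|$ blocks.
Both $F_k$ and $W_k$ are nonincreasing for $i\le k\le j$.

Suppose that a block contains at least $m$ regular indices.
One of the first $m$ of them, say $k$, satisfies $W_{k-1}-W_k\le(W_i-W_j)/m$.
By \eqref{eq:env-success}, $F_k-W_k\le W_i-W_j$. Since $W_k\le W_i$ and $F_j\ge W_j$, it follows that
\[
F_k-F_j\le2(W_i-W_j).
\]
Each later regular index of the block with residual above $\varepsilon$ decreases $F$ by at least $c\varepsilon^2/(\alpha^2L)$.
Thus every block contains at most
\[
m+\frac{2\alpha^2L(W_i-W_j)}{c\,\varepsilon^2}
\]
regular indices with residual above $\varepsilon$.
By \eqref{eq:fail-sums}, the differences $W_i-W_j$ over all blocks add up to at most $W_0-W_K+\ell\eta\le\Delta+\ell\eta$.
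Summing over the blocks, adding $|\Fail|+|\mathcal T|$, and letting $K\to\infty$ proves \eqref{eq:explicit}.
\end{proof}

Only the first term of \eqref{eq:explicit} depends on $\varepsilon$, and it is linear in $L$.
The corresponding term is quadratic in $L$ in \eqref{eq:YI}. In \cite[Theorem 1]{YMYZ} it is cubic in $L$ for a fixed initial stepsize.
The bound of \cite{LLX} has the leading term $L\ell D_g^2/\varepsilon^2$, but it needs $\dom g$ to have a finite diameter $D_g$.
For a method with prescribed step radii, Qian and Richt\'arik \cite{QR} replace $\Delta$ by $\Delta+\OO(Lt_0^2)$, where the initial radius $t_0$ is chosen by the user.
All four results assume a global constant $L$.

If the tolerance of the stopping test is also used to set $\delta$, then the cost of the unsuccessful iterations disappears from the leading term.

\begin{corollary}\label{cor:optimal}
Run Algorithm \ref{alg} with $\Theta=0$ and $\delta=\varepsilon^2/L_0$, and suppose that Assumption \ref{as:prox} holds.
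\begin{enumerate}[(i)]
\item Under Assumption \ref{as:explicit}, with a hidden constant that depends only on $\alpha$,
\[
N(\varepsilon)=\OO\left(\frac{L\Delta}{\varepsilon^2}+\frac{L\ell}{L_0^2}+\frac L{L_0}\ln\frac L{L_0}+\ln_+\frac{\|\xi^0\|}\varepsilon\right).
\]
\item Let $F$ be level-bounded, $g$ convex, and $\xi^0\in\widehat\partial F(x^0)$.
Let $\nabla f$ be $L$-Lipschitz continuous, with $L\ge L_0$, on some open convex set $U\supset\lev_\Delta$.
Then there is $\ell$, independent of $\varepsilon$, such that the bound in (i) holds for all sufficiently small $\varepsilon$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), substitute $\delta=\varepsilon^2/L_0$ and $\eta=4b\varepsilon^2/L_0^2$ into \eqref{eq:explicit}.
For (ii), compactness provides $\tau>0$ such that $U$ contains all points within distance $\tau$ of $\lev_{\Delta+\tau}$.
Let $\ell=\max\{L,(\Delta+\tau)/\tau^2\}$.
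For small $\varepsilon$ we have $\ell\eta\le\tau$. Then $X\subset U$, so Assumption \ref{as:explicit} holds.
\end{proof}

The term $L\Delta/\varepsilon^2$ matches the lower bound for first-order methods on smooth nonconvex problems \cite{CDHS}.
Part (ii) imposes no growth condition, but its stepsize rule changes with $\varepsilon$.
The next section shows that no fixed rule works in this generality.

\section{Necessity of safeguards and growth conditions}\label{sec:necessity}
In this section $\EE=\RR$ and $g=0$, so that $r_k=|f'(x^{k-1})|$.
We first show that Corollary \ref{cor:classes} is false for the AC-PGM, already on a problem that is both convex and semialgebraic.

\begin{proposition}
Let $\alpha>1$ and $L_0>0$. Let $n\ge12\alpha$ be even, $f(x)=x^n/n$, and $|x^0|^{n-2}\ge nL_0/4$.
Then Algorithm \ref{alg} with $\delta=\infty$ and $\Theta=0$ satisfies $|x^k|\ge2^k|x^0|$ for all $k$.
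\end{proposition}

\begin{proof}
Suppose that $\gamma_k\le4|x^{k-1}|^{n-2}/n$, which is true for $k=1$.
Then $x^k=-qx^{k-1}$ with $q\ge n/(4\alpha)-1\ge2$.
Since $q^{n-1}\ge2n$, we have $1+q\le q^n/n$, and hence
\[
D_f(x^k,x^{k-1})=|x^{k-1}|^n\left(\frac{q^n-1}n+1+q\right)\le\frac{2|x^k|^n}n .
\]
As $d_k\ge|x^k|$, this gives $\gamma_{k+1}=\max\{\gamma_k,L_k\}\le4|x^k|^{n-2}/n$. The claim follows by induction.
\end{proof}

By Proposition \ref{prop:classes}(ii), every level-bounded problem with $f\in C^1(\EE)$ satisfies (U) for some $P$, and every $P$ admits a $\Theta$ that satisfies \eqref{eq:Theta}.
One may ask whether a single method can serve all $P$ at once.
By a \emph{stepsize rule} we mean an iteration
\[
x^0=0,\qquad x^k=x^{k-1}-\tau_kf'(x^{k-1}),
\]
where $\tau_k>0$ is a measurable function of $(x^l,f(x^l),f'(x^l))_{l<k}$ and of a random seed.
Divergent examples for diminishing stepsizes were given by Patel and Berahas \cite{PB}.
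The following staircase construction is in the same spirit, and it applies to every rule.

\begin{theorem}\label{thm:impossible}
For every stepsize rule and every $\varsigma\in(0,1)$, there is $f\in C^\infty(\RR)$ with $f(x)\ge|x|-2$ such that, with probability at least $1-\varsigma$, we have $f'(x^k)=-1$ for all $k$.
\end{theorem}

\begin{proof}
We choose nondegenerate compact intervals $J_n\subset(n-1,n)$ for $n=1,2,\dots$.
For each of them, let $\phi_n$ be a nondecreasing $C^\infty$ function that equals $0$ to the left of $J_n$ and $2$ to its right.
Put $f_n(x)=-x+\sum_{i\le n}\phi_i(x)$.

Given $J_1,\dots,J_{n-1}$, run the rule on $f_{n-1}$.
Let $Z_n$ be the closure of the set of iterates produced before the first visit to $J_1\cup\dots\cup J_{n-1}$, or of all iterates if there is no such visit.
These iterates increase, so the random set $Z_n$ is countable.
By Fubini's theorem, some $y\in(n-1,n)$ satisfies $\Pr(y\in Z_n)=0$.
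Since $Z_n$ is closed, a sufficiently short interval $J_n$ around $y$ satisfies $\Pr(Z_n\cap J_n\ne\emptyset)\le2^{-n}\varsigma$.

Let $f(x)=-x+\sum_{n\ge1}\phi_n(x)$. The sum is locally finite, so $f\in C^\infty(\RR)$. Moreover, $f(x)\ge|x|-2$, and $f'=-1$ outside $\bigcup_nJ_n$.
Suppose that the run on $f$ first visits $\bigcup_nJ_n$ at index $k$, with $x^k\in J_n$.
Then $x^0<\dots<x^k$, and $x^0,\dots,x^{k-1}$ lie to the left of $J_n$, where $f=f_{n-1}$.
With the same seed, the run on $f_{n-1}$ produces the same points $x^0,\dots,x^k$. Hence $x^k\in Z_n\cap J_n$.
The probability of a visit is therefore at most $\sum_n2^{-n}\varsigma=\varsigma$.
\end{proof}

The function in Theorem \ref{thm:impossible} satisfies Assumption \ref{as:local} with exponent $1$, and it satisfies both (U) and (L) for a suitable $P$.
So some link between the method and $P$, such as \eqref{eq:Theta}, is unavoidable in Theorem \ref{thm:main}.

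\section{Concluding Remarks}\label{sec:conclusion}
Two explicit safeguards extend the convergence theorem of Yagishita and Ito from globally smooth to locally smooth nonconvex problems, without a linesearch and without rejected steps.
Any prescribed growth of the curvature can be handled, whereas no stepsize rule handles all growths at once.
For weakly convex problems, the leading term of the complexity is linear in a local Lipschitz constant, and it has the optimal order when the tolerance is known.

Some limitations remain.
For a general nonconvex $g$, the constants in Theorem \ref{thm:main} depend on the run.
Polynomial problems with unbounded sublevel sets need not satisfy our assumptions.
The method keeps the running maximum of the curvature estimates, so it does not settle the question of adaptivity raised in \cite{YI}.
We have not tested it numerically.

\end{document}
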